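# Unbiased degrees of freedom for Network Lasso with data-dependent weights and an arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the degrees of freedom of Network Lasso when the edge weights are computed from the response. Kirishima, Ohishi, Oda and Yanagihara derived a trace formula for this quantity, assuming a design of full column rank and almost everywhere differentiability of the fit. The latter property does not by itself imply unbiasedness. We prove that an extension of their formula is exactly unbiased, with finite variance, for every graph and every design, even with one observation per vertex. The weights may be zero or infinite. They include adaptive Lasso weights built from a least squares, ridge or suitable nonlinear pilot estimator. The smoothness needed for general weights is determined: a Lipschitz gradient suffices for every design, whereas under any weaker modulus of continuity the formula can fail to have an expectation. For adaptive weights satisfying an effective rank condition, we also bound the mean squared error of the resulting $C_p$ criterion, uniformly in the design and the penalty level.

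## 1 Introduction

Network Lasso (Hallac *et al.* [7]) fits one regression to each of the $m$ vertices of a graph,

$$y_j=X_j\beta_j+Z_j\gamma+\varepsilon_j\quad(j=1,\dots,m),\tag{1}$$

and encourages neighbouring vertices to share their coefficients. Here $X_j$ is $n_j\times k_L$, $Z_j$ is $n_j\times k_G$, and $\gamma$ is common to all vertices. Stack the responses into $y\in\mathbb R^n$. With a prime denoting transposition, put $\eta=(\beta_1',\dots,\beta_m',\gamma')'$, and let $V$ be the design matrix for which (1) reads $y=V\eta+\varepsilon$. We assume only that $y=\mu+\varepsilon$ with $\mu\in\mathbb R^n$ and $\varepsilon\sim N_n(0,\sigma^2I_n)$. From now on, $y_i$ is the $i$-th coordinate of $y$.

For $\lambda>0$, an estimate $\hat\eta$ is any minimizer of

$$\mathrm{PRSS}(\eta\mid y,w)=\frac12\|y-V\eta\|^2+\lambda\sum_{e\in\mathcal E}w_e\|D_e\eta\|,\tag{2}$$

where $\mathcal E$ is the set of edges and $D_e\eta=\beta_j-\beta_\ell$ for $e=\{j,\ell\}$ with $j<\ell$. The fit is $\hat y=V\hat\eta$. The weights lie in $[0,\infty]$, with the convention $\infty\cdot0=0$. In practice they often depend on $y$. The main example follows adaptive Lasso (Zou [21]) and uses a pilot estimator $\tilde\eta(y)$:

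$$w_e(y)=q_e^{-\delta/2},\qquad q_e=\|D_e\tilde\eta(y)\|^2+\tau_e^2\qquad(\delta>0,\ \tau_e\ge0).\tag{3}$$

Our proofs apply to arbitrary matrices $V$ and $D_e$. They therefore also cover the adaptive versions of Lasso, Group Lasso, Fused Lasso and total variation.

Tuning parameters are commonly chosen by the $C_p$ criterion (Mallows [10]). It requires an estimator $\widehat{\mathrm{df}}$ of the generalized degrees of freedom $\mathrm{df}$ (Efron [3], Ye [20]):

$$C_p=\frac{\|y-\hat y\|^2}{\sigma^2}+2\,\widehat{\mathrm{df}},\qquad \mathrm{df}=\frac1{\sigma^2}\sum_{i=1}^n\mathrm{Cov}(y_i,\hat y_i).\tag{4}$$

Write $J=\partial\hat y/\partial y'$, and let $\|\cdot\|_F$ be the Frobenius norm. If $\hat y$ is weakly differentiable and $E\|\hat y\|^2+E\|J\|_F^2<\infty$, then

$$\mathrm{df}=E[\operatorname{tr}J],\tag{5}$$

$$E\Big[\Big(\operatorname{tr}J-\frac{\varepsilon'(\hat y-\mu)}{\sigma^2}\Big)^2\Big]=\frac{E\|\hat y-\mu\|^2}{\sigma^2}+E[\operatorname{tr}(J^2)].\tag{6}$$

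These identities are due to Stein [13] and to Bellec and Zhang [1, Theorem 2.1], respectively. Differentiability almost everywhere is not enough for (5), as hard thresholding shows (Tibshirani [16]).

For constant weights, $\hat y$ is 1-Lipschitz in $y$, so (5) applies. Unbiased estimators are then known for Lasso (Zou *et al.* [22]), generalized Lasso (Tibshirani and Taylor [17]) and convex clustering (Tan and Witten [15]). Vaiter *et al.* [18] treat general designs and a class of fixed penalties that contains the one in (2).

Less is known for data-dependent weights. Sardy [12] treats a smoothed adaptive Lasso with a linear pilot, and obtains the formula for adaptive Lasso by letting the smoothing vanish. Bernardi *et al.* [2] give estimators for adaptive Lasso and adaptive Group Lasso with a design of full column rank and the least squares (LS) pilot. The closest work is Kirishima *et al.* [9], whose Theorems 1 and 2 compute $\operatorname{tr}J$ for Network Lasso. They require $n_j>k_L$ at every vertex and full column rank of $V$. They also assume that $\hat y$ is differentiable almost everywhere, and they hold the estimated clusters fixed when differentiating. The hypotheses of (5) are not verified there.

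We improve these theorems in three ways.

1. We prove unbiasedness and finite variance with no assumption on the fit or the design (Theorems 1 and 2). The singular weights (3) with $\tau_e=0$ are included.
2. We show that the smoothness required of the weights is sharp (Proposition 1). In particular, the full-rank theory does not carry over unchanged to general designs.
3. We bound the error of $C_p$ by a quantity that involves neither $V$ nor $\lambda$ (Theorem 3). Its effective rank condition cannot simply be dropped (Proposition 2).

The main obstacle is that, when $V$ is rank deficient, the fit need not be locally Lipschitz in the weights, so the chain rule is unavailable. We instead integrate a monotonicity inequality and move a difference operator from the estimate onto the weights. This adapts Nirenberg's difference quotient method from elliptic regularity theory (see Evans [4, Section 6.3]).

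Section 2 collects deterministic facts about (2). Section 3 states the theorems, first for general weights and then for adaptive weights. Section 4 gives two examples that mark their limits, and Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminaries

In this section, $y$ and $w\in[0,\infty]^{\mathcal E}$ are treated as unrelated arguments. For a minimizer $\hat\eta$, put $d_e=\|D_e\hat\eta\|$, and let $P=\lambda\sum_ew_ed_e$ be the value of the penalty. The first lemma is standard (see Appendix A.1).

**Lemma 1.** A minimizer exists. All minimizers have the same $\hat y$ and the same $P$, and

$$\|\hat y-y/2\|^2+P=\|y\|^2/4.\tag{7}$$

In particular, $\|\hat y\|\le\|y\|$ and $\|y-\hat y\|\le\|y\|$.

The next lemma controls very small and very large weights (see Appendix A.2). Its first part is analogous to the bound of Stewart [14] for weighted least squares.

**Lemma 2.** There is a constant $\kappa$, depending only on $V$ and the $D_e$, such that the following hold for all $y$ and $w$.

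1. Some minimizer satisfies $\|\hat\eta\|\le\kappa\|y\|$.
2. If $\lambda w_e>\kappa\|y\|$, then every minimizer has $d_e=0$.
3. If $\lambda R>\kappa\|y\|$, then replacing each $w_e$ by $\min(w_e,R)$ leaves the set of minimizers unchanged.

The dependence of the fit on $(y,w)$ is described by two further lemmas (see Appendices A.3 and A.4).

**Lemma 3.** Let $w$ and $w^*$ be finite. For any minimizers at $(y,w)$ and $(y^*,w^*)$,

$$\|\hat y^*-\hat y\|^2\le(y^*-y)'(\hat y^*-\hat y)-\lambda\sum_e(w_e^*-w_e)(d_e^*-d_e).\tag{8}$$

**Lemma 4.** If $V$ has full column rank, or if every $D_e$ has one row, then $(y,w)\mapsto\hat y$ is Lipschitz on $\mathbb R^n\times[0,\infty)^{\mathcal E}$.

For a minimizer $\hat\eta$, let $\mathcal A=\{e:d_e>0\}$ be its active set. For $e\in\mathcal A$ the weight $w_e$ is finite, and we put $\theta_e=D_e\hat\eta/d_e$. Let the columns of $N$ be a basis of $\{\eta:D_e\eta=0\text{ for all }e\notin\mathcal A\}$. For Network Lasso, $N$ can be taken to copy one coefficient vector to all vertices of each fused cluster and to leave $\gamma$ unchanged. Define

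$$L=\sum_{e\in\mathcal A}\frac{w_e}{d_e}N'D_e'(I-\theta_e\theta_e')D_eN,\qquad M=N'V'VN+\lambda L.\tag{9}$$

Both matrices are positive semi-definite. We write $M^+$ for the Moore–Penrose inverse, $\iota_i$ for the $i$-th unit vector of $\mathbb R^n$, and $Q_R=[-R,R]^n$. For a matrix, $\|\cdot\|$ is the operator norm.

## 3 Main result

From here on, $w=w(y)$, and $\hat y$ is regarded as a function of $y$ alone.

### 3.1 Unbiased degrees of freedom for general weights

We use two conditions. Each is required for all $e\in\mathcal E$ and $R\ge1$, with constants $K_R\ge1$ such that $\log K_R=o(R^2)$ as $R\to\infty$.

- **(C1)** The function $\min(w_e,R)$ is $K_R$-Lipschitz on $Q_R$.
- **(C2)** On each segment in $Q_R$ parallel to a coordinate axis, the derivative of $\min(w_e,R)$ along the segment agrees almost everywhere with a function of total variation at most $K_R$.

Non-negative weights with a $K$-Lipschitz gradient satisfy both conditions with $K_R=O(R)$. Indeed, $\min(w_e,R)-K\|y\|^2/2$ is then concave, with slopes of order $R$ on $Q_R$. The conditions also permit kinks and poles.

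Under (C1), the set $\{w_e<\infty\}$ is open and $w_e$ is locally Lipschitz on it. By Rademacher's theorem, the matrix

$$\Phi=\sum_{e\in\mathcal A}\nabla w_e(y)\,\theta_e'D_eN$$

is therefore defined for almost every $y$. The key step is the following regularity result (see Appendix B.1).

**Lemma 5.** Assume (C1) and at least one of the following:

- (a) $V$ has full column rank;
- (b) every $D_e$ has one row, which for Network Lasso means $k_L=1$;
- (c) condition (C2) holds.

Then $\hat y$ is continuous and weakly differentiable, and $E\|J\|_F^2<\infty$. Its classical partial derivatives exist almost everywhere and equal the weak ones.

The derivatives can be identified without assuming that the clusters are locally constant (see Appendix B.2).

**Lemma 6.** Assume (C1). For almost every $y$, every minimizer, every choice of $N$, and every $i$ for which $\partial\hat y/\partial y_i$ exists at $y$,

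$$\frac{\partial\hat y}{\partial y_i}=VNM^+(VN-\lambda\Phi)'\iota_i.\tag{10}$$

Together, these lemmas give the main theorem (see Appendix B.3).

**Theorem 1.** Assume (C1) and one of (a), (b), (c), and define

$$\widehat{\mathrm{df}}=\operatorname{rank}(M)-\lambda\operatorname{tr}(M^+L)-\lambda\operatorname{tr}(M^+N'V'\Phi).\tag{11}$$

Almost surely, $\widehat{\mathrm{df}}=\operatorname{tr}J$, whichever minimizer and basis are used. For every $\mu\in\mathbb R^n$, $\sigma>0$ and $\lambda>0$,

$$E[\widehat{\mathrm{df}}]=\mathrm{df},\qquad E[\widehat{\mathrm{df}}^{\,2}]<\infty.$$

In particular, under (C1) and (C2) this holds for every graph and every design.

To recover the setting of [9], let $\mathcal E$ contain all pairs of vertices, with weight zero on non-adjacent pairs. The clusters are then the $\hat t$ classes of equal $\hat\beta_j$. Under the rank assumptions of [9], $M$ is invertible and has order $\hat tk_L+k_G$. Formula (11) becomes that of their Theorem 1, with its two weight-derivative terms collected in one trace. Thus case (a) proves that their estimator is unbiased under (C1), and cases (b) and (c) remove their rank assumptions.

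### 3.2 Unbiased degrees of freedom for adaptive weights

Call $\psi:[0,\infty)\to[0,\infty]$ *admissible* if, for $R\ge1$, the function $\min(\psi,R)$ is Lipschitz and has a right derivative whose supremum norm and total variation are bounded by a polynomial in $R$. Examples are $(x^2+\tau^2)^{-\delta/2}$ with $\tau\ge0$, the kernel $\exp(-x^2)$, and the piecewise linear weights of one-step SCAD (Zou and Li [23]). For $x^{-\delta}$, both quantities are at most $2\delta R^{1+1/\delta}$.

A map is *semialgebraic* if its graph is a finite Boolean combination of sets defined by polynomial inequalities. The next theorem is proved in Appendix B.4.

**Theorem 2.** Let $\tilde\eta$ be locally Lipschitz and semialgebraic on $\mathbb R^n$, and let $w_e=\psi_e(\|D_e\tilde\eta(y)\|)$ with each $\psi_e$ admissible. Then (C1) and (C2) hold. Hence (11) is unbiased and has finite variance for every design. For the weights (3), with $H=\partial\tilde\eta/\partial y'$, it equals

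$$\widehat{\mathrm{df}}=\operatorname{rank}(M)-\lambda\operatorname{tr}(M^+L)+\lambda\delta\sum_{e\in\mathcal A}q_e^{-1-\delta/2}\,\theta_e'D_eNM^+N'V'H'D_e'D_e\tilde\eta.\tag{12}$$

For a design of full column rank and the LS pilot, $HV=I$. With $\tau_e=0$, (12) is then the estimator in Theorem 2 of [9].

Every linear pilot is allowed, including ridge regression and $V^+y$. So is a first-stage Network Lasso with constant weights and an added ridge penalty, although it can make weights infinite with positive probability. If $V$ has full column rank and $\delta$ is rational, the adaptive estimate is itself semialgebraic, and it is locally Lipschitz by Lemmas 2 and 4. Any fixed number of reweighting steps is then covered.

### 3.3 Accuracy of the $C_p$ criterion

For model selection, the size of the error matters as well as its mean. In this subsection the weights are (3), with a linear pilot $\tilde\eta=Hy$ and $T_e=D_eH\ne O$. The proof of Lemma 5 yields an inequality that contains no inverse of $M$ or of $V'V$ (see Appendix B.5).

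**Lemma 7.** With $d_e$ evaluated at the minimizer of least norm,

$$E\|J\|_F^2\le\mathrm{df}+\lambda\sum_eE\Big[d_e\Big(\operatorname{div}\nabla w_e-\frac{\varepsilon'\nabla w_e}{\sigma^2}\Big)\Big],$$

where the integrand is read as zero when $d_e=0$.

Define

$$\rho_e=\frac{\|T_e\|_F^2+\tau_e^2/\sigma^2}{\|T_e\|^2},\qquad \Xi=\widehat{\mathrm{df}}-\frac{\varepsilon'(\hat y-\mu)}{\sigma^2}.$$

When $\tau_e=0$, $\rho_e$ is the effective rank of the covariance matrix of $D_e\tilde\eta$. The variable $\Xi$ measures the error of $C_p$, because

$$C_p=\frac{\|\hat y-\mu\|^2}{\sigma^2}+\frac{\|\varepsilon\|^2}{\sigma^2}+2\,\Xi,\tag{13}$$

and the middle term is the same for all candidate fits. The following results are proved in Appendices B.6 and B.7.

**Theorem 3.** Let $p\ge2$ be an integer, and suppose that $\rho_e\ge4p$ for all $e$. Then, for every design and every $\lambda>0$,

$$E[\Xi^2]\le B:=\Big\{2+\frac{\delta(\delta+9)}8|\mathcal E|^{1/p}\Big\}\Big(n+2+\frac{\|\mu\|^2}{\sigma^2}\Big).\tag{14}$$

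**Corollary 1.** Let $\hat y^{(1)},\dots,\hat y^{(G)}$ be fits satisfying the assumptions of Theorem 3, and let $B_{\max}$ be the largest of their bounds. If $\hat g$ minimizes $C_p$, then

$$E\|\hat y^{(\hat g)}-\mu\|^2\le E\Big[\min_g\|\hat y^{(g)}-\mu\|^2\Big]+\sigma^2\sqrt{8GB_{\max}}.$$

If $p\ge\log|\mathcal E|$, then $|\mathcal E|^{1/p}<3$. For bounded $\delta$ and $\|\mu\|^2=O(n\sigma^2)$, the bound (14) is then $O(n)$. This is already the order for the unpenalized fit $\hat y=y$, for which $E[\Xi^2]=2n$. The cost of selection is then $O(\sigma^2\sqrt{G/n})$ per observation.

The weights of [9] meet the hypothesis when the pilot differences have effective rank at least $4p$. For any linear pilot, it is met by taking $\tau_e=2\sqrt p\,\sigma\|T_e\|$.

## 4 Examples

Both examples use the path with edges $\{1,2\}$ and $\{2,3\}$, with $k_G=0$ and $\lambda=1$.

### 4.1 Sharpness of the smoothness condition

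By Theorem 1, Lipschitz weights suffice when $k_L=1$ or $V$ has full column rank. Without these properties, even weights whose gradients are Hölder continuous of every order below one can fail (see Appendix C.1).

**Proposition 1.** Let $k_L=2$, $n=4$ and

$$X_1=(1,0),\qquad X_2=(0,1),\qquad X_3=\begin{pmatrix}1&0\\-1&1\end{pmatrix}.$$

Let $\omega:(0,1]\to(0,\infty)$ be non-decreasing, with $\omega(h)/h\to\infty$ as $h\downarrow0$. There are continuously differentiable weights $w_{12},w_{23}:\mathbb R^4\to[1,4]$ with the following properties.

1. Their gradients are bounded and have modulus of continuity $O(\omega)$. In particular, (C1) holds.
2. For every $\mu$ and $\sigma$, the positive and negative parts of $\widehat{\mathrm{df}}$ both have infinite expectation.

The true $\mathrm{df}$ is finite by Lemma 1. In the construction, one residual equals $(w_{23}^2-w_{12}^2)^{1/2}$. We then use a phenomenon known from work on Glaeser's inequality: a square root can have unbounded variation when the function under the root just fails to have a Lipschitz derivative (Ghisi and Gobbino [6]).

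### 4.2 Large variance under the LS weights

The next example satisfies the design assumptions of [9] and has $\rho_e=1$ (see Appendix C.2).

**Proposition 2.** Let $k_L=1$, $X_1=X_3=(1,0)'$ and $X_2=(t,0)'$, where $0<t\le1$. Let $\mu=0$ and $\sigma=1$, and use (3) with the LS pilot, $\delta=1$ and $\tau_e=0$. Then $E[\widehat{\mathrm{df}}^{\,2}]\ge c/t$ for an absolute constant $c>0$. Both $\mathrm{Var}(\widehat{\mathrm{df}})$ and $E[\Xi^2]$ tend to infinity as $t\downarrow0$.

Thus the estimator of [9] can be arbitrarily noisy with only six observations. The offsets of Subsection 3.3 prevent this.

## 5 Conclusion

We have shown that the trace formula for Network Lasso with data-dependent weights is unbiased for every design under (C1) and (C2). These conditions concern the weights alone, and the usual adaptive weights satisfy them. Among conditions on the modulus of continuity of the gradient, Lipschitz continuity is the weakest that works for all designs. Under an effective rank condition, the error of $C_p$ is bounded uniformly in the design and the penalty level. The results assume Gaussian errors and do not cover weights with jumps. Corollary 1 also assumes a known variance and a finite list of candidates.

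## A Proofs of the results in Section 2

### A.1 Proof of Lemma 1

The objective is finite exactly on the subspace where $D_e\eta=0$ for all $e$ with $w_e=\infty$. There it is a continuous coercive function of the linear image $(V\eta,(D_e\eta)_{0<w_e<\infty})$, so the minimum is attained. Strict convexity of the loss in $V\eta$ makes $\hat y$ unique, and hence also $P$. Differentiating $t\mapsto\mathrm{PRSS}(t\hat\eta\mid y,w)$ at $t=1$ gives $P=(y-\hat y)'\hat y$, which is (7). The last two bounds follow from $\|\hat y-y/2\|\le\|y\|/2$. ∎

### A.2 Proof of Lemma 2

We use the bound of Hoffman [8]. For each matrix $A$ there is a constant $c_A$ such that, for every $b$ for which $\{z:Az\le b\}$ is non-empty, the distance from any $x$ to this set is at most $c_A\|(Ax-b)_+\|$. Equations count as pairs of inequalities.

Stack the $D_e$ into a matrix $D$, fix a minimizer $\hat\eta$, and consider the coordinatewise inequalities

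$$-|D\hat\eta|\le D\eta\le|D\hat\eta|.\tag{15}$$

They imply $\|D_f\eta\|\le d_f$ for every $f\in\mathcal E$. Below, $c$ is the largest Hoffman constant of the finitely many coefficient matrices that occur. It does not depend on $y$, $w$ or $\hat\eta$.

(1) Add the equation $V\eta=\hat y$ to (15). The system is solved by $\hat\eta$, and each of its solutions is a minimizer. The origin violates only the equation. Hence some solution has norm at most $c\|\hat y\|\le c\|y\|$.

(2) Suppose that $d_e>0$, so that $w_e<\infty$. Add instead the equation $D_e\eta=0$ to (15). This system is solved by the origin, and $\hat\eta$ violates only the equation. Hence it has a solution $\eta^\circ$ with $\|\eta^\circ-\hat\eta\|\le cd_e$.

Move from $\hat\eta$ to $\hat\eta+t(\eta^\circ-\hat\eta)$, where $0<t<1$. By convexity, the penalty decreases by at least $t\lambda w_ed_e$. The loss increases by at most $tc\|V\|\|y-\hat y\|d_e+O(t^2)$. Optimality forces $\lambda w_e\le c\|V\|\|y\|$. We may therefore take $\kappa=c\max(1,\|V\|)$.

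(3) By (2), the minimizers for both weight vectors lie in the subspace where $D_e\eta=0$ for all $e$ with $w_e\ge R$. The two objectives coincide on this subspace. ∎

### A.3 Proof of Lemma 3

The subgradient inequalities at the two minimizers are

$$(y-\hat y)'(\hat y^*-\hat y)\le\lambda\sum_ew_e(d_e^*-d_e),\qquad (y^*-\hat y^*)'(\hat y-\hat y^*)\le\lambda\sum_ew_e^*(d_e-d_e^*).$$

Their sum is (8). ∎

### A.4 Proof of Lemma 4

If $V$ has full column rank, then $|d_e^*-d_e|\le\|D_eV^+\|\|\hat y^*-\hat y\|$, and (8) gives the claim.

If every $D_e$ has one row, we use the polyhedral argument of Robinson [11]. Optimality means that $V'(y-V\eta)=\lambda\sum_eD_e'z_e$ for some $z$ with $|z_e|\le w_e$, where each $e$ satisfies one of

$$D_e\eta=0;\qquad D_e\eta\ge0,\ z_e=w_e;\qquad D_e\eta\le0,\ z_e=-w_e.$$

Projecting, we see that the graph of $(y,w)\mapsto\hat y$ is a finite union of closed polyhedra. The map is single-valued, so each polyhedron is the graph of an affine map on a closed polyhedron. Any segment in the convex domain is covered by finitely many closed intervals, on each of which one of these affine maps applies. The largest of their Lipschitz constants is therefore a global one. ∎

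## B Proofs of the results in Section 3

### B.1 Proof of Lemma 5

Throughout, $C$ denotes constants that do not depend on $R$ or $h$.

*Truncation.* Choose $c_0\ge4$ with $\lambda c_0>4\kappa\sqrt n$. For $R\ge1$, put $u_e=\min(w_e,c_0R)$ and $K=K_{c_0R}$. On $Q_{R+3}\subset Q_{4R}$, the functions $u_e$ are $K$-Lipschitz, and Lemma 2(3) lets us use $u$ in place of $w$.

In cases (a) and (b), Lemma 4 shows that $\hat y$ is $CK$-Lipschitz on $Q_R$. Hence $\int_{Q_R}\|J\|_F^2\le CR^nK^2$. The next two steps give a similar bound in case (c).

*Continuity.* Evaluate $d_e(y)$ at the minimizer of least norm. On $Q_{R+3}$, this minimizer is the pointwise limit, as $t\downarrow0$, of the minimizer of $\mathrm{PRSS}(\eta\mid y,u(y))+t\|\eta\|^2$. The latter is continuous in $y$, so $d_e$ is Borel measurable. Lemma 2(1) gives $0\le d_e\le CR$ on $Q_{R+3}$. By (8) and the inequality $a'b\le(\|a\|^2+\|b\|^2)/2$,

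$$\|\hat y(y^*)-\hat y(y)\|^2\le\|y^*-y\|^2+CRK\|y^*-y\|\qquad(y,y^*\in Q_{R+3}).$$

Thus $\hat y$ is continuous.

*Difference quotients.* Fix $i$ and $0<h\le1$, and write $\Delta_hf(y)=f(y+h\iota_i)-f(y)$. Let $\chi\ge0$ be Lipschitz and vanish outside $Q_{R+1}$. Apply (8) to $y$ and $y+h\iota_i$, multiply by $\chi(y)$, and integrate. Translating the variable in the term that contains $d_e(y+h\iota_i)$ gives

$$\int\chi\|\Delta_h\hat y\|^2\le h\int\chi\,\Delta_h\hat y_i+\lambda\sum_e\int d_e\,\Gamma_{e,h},\tag{16}$$

where

$$\begin{aligned}\Gamma_{e,h}(y)&=(\chi\Delta_hu_e)(y)-(\chi\Delta_hu_e)(y-h\iota_i)\\&=\chi(y)\{u_e(y+h\iota_i)-2u_e(y)+u_e(y-h\iota_i)\}\\&\qquad+\{\chi(y)-\chi(y-h\iota_i)\}\{u_e(y)-u_e(y-h\iota_i)\}.\end{aligned}$$

The function $\Gamma_{e,h}$ vanishes outside $Q_{R+2}$. No difference of $d_e$ appears in (16), so only its boundedness will be needed.

Now take $\chi$ to be 1-Lipschitz, with $0\le\chi\le1$ and $\chi=1$ on $Q_R$. On a chord of $Q_{R+3}$ in direction $\iota_i$, (C2) says that the second distributional derivative of $u_e$ is a signed measure $\nu$ of total variation at most $K$. The second difference of $u_e$ at position $x$ equals $\int(h-|x-s|)_+\,\nu(ds)$. Its absolute value therefore has integral at most $h^2K$ over $|x|\le R+1$. The last product in $\Gamma_{e,h}$ is at most $h^2K$ in absolute value. Hence $\int|\Gamma_{e,h}|\le CR^nKh^2$.

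Since $h\Delta_h\hat y_i\le(h^2+\|\Delta_h\hat y\|^2)/2$, inequality (16) yields

$$\int_{Q_R}\|\Delta_h\hat y/h\|^2\le CR^{n+1}K.$$

A weak $L^2$ limit of these quotients along a sequence $h\downarrow0$ is a weak partial derivative of $\hat y$ in the interior of $Q_R$, and it obeys the same bound.

*Integrability.* In all three cases, $\int_{Q_R}\|J\|_F^2\le\exp(o(R^2))$. The density of $y$ is at most $C\exp\{-R^2/(4\sigma^2)\}$ on $Q_R\setminus Q_{R-1}$. Summing over integers $R$ gives $E\|J\|_F^2<\infty$. Finally, a continuous Sobolev function is locally absolutely continuous on almost every line parallel to an axis, and its classical and weak partial derivatives agree almost everywhere (Evans and Gariepy [5, Section 4.9]). ∎

### B.2 Proof of Lemma 6

*A null set.* The set of pairs $(y,\eta)$ such that $\eta$ is a minimizer at $(y,w(y))$ is closed. Indeed, for bounded $y$, Lemma 2(3) and (C1) let us replace the weights by finite continuous ones.

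Take $\mathcal A\subset\mathcal E$ and an open ball $\mathcal B$ with rational centre and radius. Let $S$ be the set of $y$ that have a minimizer in $\mathcal B$ with active set $\mathcal A$. It is the projection of a $\sigma$-compact set, and so is $\sigma$-compact. Its points that are isolated in direction $\iota_i$ form the Borel set

$$S\setminus\bigcap_{k\ge1}\big(S+\{h\iota_i:0<|h|<1/k\}\big).$$

This set meets each line in direction $\iota_i$ in at most countably many points, so it is null by Fubini's theorem. Discard these sets for all $\mathcal A$, $\mathcal B$ and $i$. Discard also the null set where some weight is finite but not differentiable.

Fix a remaining $y$, an index $i$, and any minimizer $\hat\eta=N\xi$, with active set $\mathcal A$. Using balls that shrink to $\hat\eta$, we obtain non-zero $h_k\to0$ and $\xi_k\to\xi$ such that $N\xi_k$ is a minimizer at $y^{(k)}=y+h_k\iota_i$ with the same active set.

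*The derivative.* Define

$$F(y,\zeta)=N'V'(VN\zeta-y)+\lambda\sum_{e\in\mathcal A}w_e(y)\,N'D_e'\frac{D_eN\zeta}{\|D_eN\zeta\|}.$$

Optimality within the range of $N$ gives $F(y,\xi)=F(y^{(k)},\xi_k)=0$. Therefore

$$F(y,\xi_k)=F(y,\xi_k)-F(y^{(k)},\xi_k)=h_k\{b+o(1)\},\qquad b=(VN-\lambda\Phi)'\iota_i.\tag{17}$$

The map $F(y,\cdot)$ is continuously differentiable near $\xi$, with Jacobian $M$ at $\xi$.

If $v\in\ker M$, then (9) shows that $VNv=0$, and that $D_eNv$ is a multiple of $\theta_e$ for every $e\in\mathcal A$ with $w_e(y)>0$. Consequently $F(y,\xi+v)=0$ for all small $v\in\ker M$. Write $\xi_k-\xi=v_k+z_k$, with $v_k\in\ker M$ and $z_k\perp\ker M$. For large $k$,

$$F(y,\xi_k)=F(y,\xi+v_k+z_k)-F(y,\xi+v_k)=Mz_k+o(\|z_k\|).$$

The matrix $M$ is invertible on $(\ker M)^\perp$. Comparison with (17) first gives $z_k=O(|h_k|)$, and then $z_k/h_k\to M^+b$. Hence

$$\frac{\hat y(y^{(k)})-\hat y(y)}{h_k}=\frac{VNz_k}{h_k}\longrightarrow VNM^+b.$$

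If the partial derivative exists, it equals this limit. ∎

### B.3 Proof of Theorem 1

By Lemmas 5 and 6, almost surely and for every minimizer,

$$\operatorname{tr}J=\operatorname{tr}(M^+N'V'VN)-\lambda\operatorname{tr}(M^+N'V'\Phi).$$

Substituting $N'V'VN=M-\lambda L$ and $\operatorname{tr}(M^+M)=\operatorname{rank}(M)$ gives (11). Lemmas 1 and 5 verify the hypotheses of (5), which proves unbiasedness. The second moment is finite because $(\operatorname{tr}J)^2\le n\|J\|_F^2$. ∎

### B.4 Proof of Theorem 2

Fix $e$, and put $r(y)=\|D_e\tilde\eta(y)\|$. This function is semialgebraic and locally Lipschitz. We use two standard consequences of semialgebraic geometry (van den Dries [19, Chapters 2, 3 and 7]).

- The best Lipschitz constant $L_R$ of $r$ on $Q_R$ is a finite, non-decreasing semialgebraic function of $R$. It is therefore bounded by a polynomial.
- There is an integer $k_0$ such that every line parallel to an axis splits into at most $k_0$ open intervals and their endpoints, with the following property. On each interval, $r$ is continuously differentiable, is constant or strictly monotone, and has a monotone derivative $\dot r$. This follows from a $C^2$ cell decomposition adapted to the signs of the first two derivatives in that direction.

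Let $f=\min(\psi_e,R)$. Let $A_R$ be a polynomial bound for the supremum norm and total variation of its right derivative $\dot f$. Then $\min(w_e,R)=f\circ r$ is $A_RL_R$-Lipschitz on $Q_R$, which gives (C1).

Intersect one of the above intervals with $Q_R$. There the derivative of $f\circ r$ equals $\dot f(r)\dot r$ outside a countable set. By monotonicity, $\dot f(r)$ has variation at most $A_R$, and $\dot r$ has variation at most $2L_R$. The product has variation at most $3A_RL_R$. Each junction between intervals adds at most $2A_RL_R$. Thus (C2) holds with the polynomial bound $5k_0A_RL_R$.

For the weights (3), an active edge has $q_e>0$, and almost everywhere on $\{q_e>0\}$,

$$\nabla w_e=-\delta q_e^{-1-\delta/2}H'D_e'D_e\tilde\eta.$$

Substitution in (11) gives (12). ∎

### B.5 Proof of Lemma 7

Let $\chi\ge0$ be smooth with compact support, and choose $R$ so that (16) applies. Divide (16) by $h^2$ and let $h\downarrow0$. By Theorem 2 and Lemma 5, $\Delta_h\hat y/h\to\partial\hat y/\partial y_i$ locally in $L^2$.

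By Lemma 2(2), the integrand $d_e\Gamma_{e,h}$ vanishes outside the compact set

$$\{y\in Q_{R+2}:\lambda w_e(y)\le\kappa\|y\|\}.$$

This set lies in the open set $\{w_e<c_0R\}$, where $u_e=w_e$ is smooth. Hence $\Gamma_{e,h}/h^2\to\partial_i(\chi\,\partial_iw_e)$ uniformly on it. Summing over $i$, we get

$$\int\chi\|J\|_F^2\le\int\chi\operatorname{tr}J+\lambda\sum_e\int d_e\operatorname{div}(\chi\nabla w_e).$$

Let $\varphi$ be the density of $y$. Take $\chi(y)=\varphi(y)\chi_0(y/k)$, where $\chi_0$ is a smooth compactly supported function with values in $[0,1]$ that equals one near the origin. Where $d_e>0$, Lemma 2 gives

$$q_e^{-1}=w_e^{2/\delta}\le(\kappa\|y\|/\lambda)^{2/\delta},\qquad d_e\le\kappa\|D_e\|\|y\|.$$

So $d_e\nabla w_e$ and $d_e\operatorname{div}\nabla w_e$ are bounded by a polynomial in $\|y\|$, and dominated convergence applies as $k\to\infty$. The result follows from $\nabla\varphi=-\varphi\,\varepsilon/\sigma^2$ and (5). ∎

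### B.6 Proof of Theorem 3

*Derivatives of the weights.* Fix $e$, and omit it from $T_e$, $q_e$, $\tau_e$ and $\rho_e$. Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\Sigma=\sigma^2TT'$. Then $s_1\rho=\operatorname{tr}\Sigma+\tau^2$. Direct differentiation gives

$$\begin{aligned}\frac{\sigma^2\operatorname{div}\nabla w_e-\varepsilon'\nabla w_e}{w_e}&=\delta(\delta+2)\frac{\sigma^2\|T'Ty\|^2}{q^2}+\delta\,\frac{(T\varepsilon)'Ty-\operatorname{tr}\Sigma}{q}\\&\le\Lambda_e:=\delta(\delta+2)\frac{s_1}{q}+\delta\,\frac{\|T\varepsilon\|}{\sqrt q}.\end{aligned}$$

Since $\lambda\sum_ew_ed_e=P\le\|y\|^2/4$, Lemma 7 implies

$$E\|J\|_F^2\le\mathrm{df}+\frac1{4\sigma^2}E\Big[\|y\|^2\max_e\Lambda_e\Big].\tag{18}$$

*Moments of $\Lambda_e$.* For $t>0$, the Laplace transform of a non-central Gaussian quadratic form and the concavity of the logarithm give

$$E[\exp(-tq)]\le\exp(-t\tau^2)\prod_k(1+2ts_k)^{-1/2}\le(1+2ts_1)^{-\rho/2}.$$

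Integrating against $t^{p-1}/(p-1)!$ and using $\rho\ge4p$, we obtain

$$E[q^{-p}]\le s_1^{-p}\prod_{k=1}^p(\rho-2k)^{-1}\le\Big(\frac2{s_1\rho}\Big)^p.$$

Gaussian integration by parts gives $E\|T\varepsilon\|^{2k+2}\le(\operatorname{tr}\Sigma+2ks_1)E\|T\varepsilon\|^{2k}$. Hence $E\|T\varepsilon\|^{2p}\le(3s_1\rho/2)^p$. By the Cauchy–Schwarz inequality, $E[\|T\varepsilon\|^pq^{-p/2}]\le3^{p/2}$. As $\rho\ge8$,

$$(E\Lambda_e^p)^{1/p}\le\frac{\delta(\delta+2)}4+\sqrt3\,\delta\le\frac{\delta(\delta+9)}4.$$

Since $p\ge2$, it follows that

$$\Big(E\max_e\Lambda_e^2\Big)^{1/2}\le\Big(\sum_eE\Lambda_e^p\Big)^{1/p}\le c:=\frac{\delta(\delta+9)}4|\mathcal E|^{1/p}.$$

*Conclusion.* Put $n_\mu=n+2+\|\mu\|^2/\sigma^2$. Then

$$E\|y\|^4=(\|\mu\|^2+n\sigma^2)^2+4\sigma^2\|\mu\|^2+2n\sigma^4\le\sigma^4n_\mu^2.$$

Also, $\mathrm{df}=E[\operatorname{tr}J]\le(n+E\|J\|_F^2)/2$. Applying the Cauchy–Schwarz inequality in (18) and rearranging gives

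$$E\|J\|_F^2\le n+cn_\mu/2.$$

By (7),

$$\|\hat y-\mu\|\le\frac{\|\varepsilon+\mu\|+\|\varepsilon-\mu\|}2\le(\|\varepsilon\|^2+\|\mu\|^2)^{1/2},$$

so $E\|\hat y-\mu\|^2\le\sigma^2n_\mu$. Finally, (6) and $\operatorname{tr}(J^2)\le\|J\|_F^2$ give $E[\Xi^2]\le(2+c/2)n_\mu$, which is (14). ∎

### B.7 Proof of Corollary 1

The use of (6) to compare candidates follows Bellec and Zhang [1]. Let $g^*$ minimize the realized loss. By (13) and the definition of $\hat g$,

$$\frac{\|\hat y^{(\hat g)}-\mu\|^2-\|\hat y^{(g^*)}-\mu\|^2}{\sigma^2}\le2(\Xi_{g^*}-\Xi_{\hat g})\le\Big(8\sum_{g=1}^G\Xi_g^2\Big)^{1/2}.$$

Take expectations, and apply Jensen's inequality and Theorem 3. ∎

## C Proofs of the results in Section 4

### C.1 Proof of Proposition 1

*The weights.* A dot denotes differentiation in a real variable $x$. Choose disjoint closed intervals $I_k\subset(2,3)$ for $k\ge1$, and non-zero smooth functions $\chi_k:\mathbb R\to[0,1]$ supported in $I_k$. Put $\nu_k=1/\int\chi_k$. For $0<t_k\le1/24$, define

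$$s_k(x)=t_k\chi_k(x)\{2+\sin(\nu_kx/t_k)\},\qquad g_k(x)=12t_k\chi_k(x).$$

For fixed $k$, we have $s_k=O(t_k)$, $\dot s_k=O(1)$ and $\ddot s_k=O(1/t_k)$, uniformly in $x$. So there is a constant $C_k$, independent of $t_k$, such that both $f=g_k$ and $f=s_k^2$ satisfy $|\dot f|\le C_kt_k$ and $|\ddot f|\le C_k$. Consequently,

$$|\dot f(x+h)-\dot f(x)|\le C_k\min(h,2t_k)\qquad(h>0).$$

As $t_k\downarrow0$,

$$\sup_{0<h\le1}\frac{\min(h,2t_k)}{\omega(h)}=\sup_{0<h\le2t_k}\frac h{\omega(h)}\to0,\qquad\int|\dot s_k|\to\frac2\pi.$$

Choose $t_k$ so small that $C_kt_k\le2^{-k}$, that $C_k\min(h,2t_k)\le2^{-k}\omega(h)$ on $(0,1]$, and that $\int|\dot s_k|\ge1/2$.

Put $s=\sum_ks_k$ and $g=\sum_kg_k$, so that $0\le s\le1/8$ and $0\le g\le1/2$. The functions $g$ and $s^2=\sum_ks_k^2$ are continuously differentiable, and their derivatives are bounded and have modulus $\omega$.

Let $\zeta:\mathbb R\to[3/2,7/2]$ be smooth, with compactly supported derivative and $\zeta(x)=x$ on $[2,3]$. Put $a=\zeta-g$, and define

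$$x=y_2-y_3-y_4,\qquad w_{12}=a(x),\qquad w_{23}=\{a(x)^2+s(x)^2\}^{1/2}.$$

These weights take values in $[1,4]$. They have property 1, because $a\ge1$ and $h=O(\omega(h))$ on $(0,1]$.

*The fit.* Let $U$ be the open set where $y_1-y_3>34$ and $x$ is interior to some $I_k$. On $U$, put

$$b=\frac{12}{2+\sin(\nu_kx/t_k)}-3\in[1,9],\qquad\alpha=y_1-y_3-(2+b)a-s>0.$$

Then $x-a=g=(3+b)s$. Consider

$$\beta_3=\begin{pmatrix}y_3+a+s\\y_3+y_4+a+2s\end{pmatrix},\qquad\beta_2=\beta_3+b\begin{pmatrix}a\\s\end{pmatrix},\qquad\beta_1=\beta_2+\begin{pmatrix}\alpha\\0\end{pmatrix}.$$

The residual vector is $r=(a,\ s,\ -a-s,\ -s)'$. Both edges are active, with $w_{12}\theta_{12}=(a,0)'$ and $w_{23}\theta_{23}=(a,s)'$. Hence

$$X_1'r_1=w_{12}\theta_{12},\qquad X_2'r_2=-w_{12}\theta_{12}+w_{23}\theta_{23},\qquad X_3'(r_3,r_4)'=-w_{23}\theta_{23}.$$

These are the optimality conditions for (2). So $\hat y=y-r$ on $U$, and $\hat y$ is smooth there. By Lemma 6 and the algebra of Appendix B.3, for any choice of minimizer,

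$$\widehat{\mathrm{df}}=\operatorname{tr}J=4-\dot a(x)-3\dot s(x)\quad\text{almost everywhere on }U.$$

*Non-integrability.* The function $\dot a$ is bounded. Since $\int\dot s_k=0$, the positive and negative parts of $\dot s$ each have integral at least $1/4$ over every $I_k$. The pair $(x,y_1-y_3)$ is a non-degenerate Gaussian vector, so its density is bounded below on $[2,3]\times[34,35]$. Summing over $k$ proves property 2. ∎

### C.2 Proof of Proposition 2

Only the first response at each vertex affects the fit. Call these responses $y_1,y_2,y_3$. The LS pilot is $(y_1,y_2/t,y_3)'$. Put

$$\bar y=\frac{y_1+y_3}2,\qquad a=\frac{y_1-y_3}2,\qquad z=\frac{y_2}t-\bar y.$$

Consider the event $\{3\le y_1\le4,\ -4\le y_3\le-3,\ |z|\le t^2\}$. Given $y_1$ and $y_3$, it confines $y_2$ to an interval of length $2t^3$ inside $[-2,2]$. Its probability is therefore at least $c_1t^3$, for an absolute constant $c_1>0$.

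On this event, $w_{12}=1/(a-z)$ and $w_{23}=1/(a+z)$ lie in $[1/5,1/2]$, and $|w_{12}-w_{23}|\le t^2/4$. The values

$$\beta_1=y_1-w_{12},\qquad\beta_2=\bar y+z+\frac{w_{12}-w_{23}}{t^2},\qquad\beta_3=y_3+w_{23}$$

satisfy $\beta_1\ge\bar y+5/2$, $|\beta_2-\bar y|\le5/4$ and $\beta_3\le\bar y-5/2$. They are thus strictly decreasing, and they solve the optimality conditions.

Here $N=I_3$, $L=O$ and $M=\operatorname{diag}(1,t^2,1)$, so (12) gives

$$\widehat{\mathrm{df}}=3+(w_{12}^2+w_{23}^2)(1+t^{-2})\ge\frac2{25t^2}.$$

Therefore $E[\widehat{\mathrm{df}}^{\,2}]\ge c/t$. By Lemma 1, $|\varepsilon'\hat y|\le\|\varepsilon\|^2$. Hence $\mathrm{df}$ and $E[(\varepsilon'\hat y)^2]$ are bounded uniformly in $t$, and the remaining claims follow. ∎
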